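\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LPR}{\mathrm{LPR}^*}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\pf}{\smallskip\noindent\emph{Proof: }}
\newcommand{\eop}{\hfill$\square$\smallskip}

\begin{document}

\title{Resource Trading in Multiple IaaS Clouds:\\ A Deterministic Truthful Approximation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
IaaS clouds can lower their costs by trading virtual machines (VMs). Zhao, Wu and Li proposed a randomized double auction for this market, with approximation ratio $1/(1-\delta)$. The loss $\delta$ depends on the instance, and the guarantee vanishes when no spare capacity exceeds the largest job. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time double auction that obtains a $1-\varepsilon$ fraction of the optimal surplus, for any number of clouds and any job sizes and capacities. Sizes and capacities are public, while job values and per-VM costs are private. The auction is individually rational, and truthful bidding is a dominant strategy even for a cloud that changes all its buying and selling prices together. If job sizes are polynomially bounded, the auction can also keep the earlier additive guarantee. Like the earlier auction, it is not budget balanced.
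\end{abstract}

\section{Introduction}\label{sec:intro}
Infrastructure-as-a-Service (IaaS) providers face workloads and operating costs that differ across regions and hours. A busy or expensive cloud can save money by running some jobs on the idle VMs of a cheaper one. A market for such trades must keep the VMs of each job together, respect the capacity of each seller, and learn prices that only the participants know.

Zhao, Wu and Li \cite{ZWL} reduce cost minimization in a cloud federation to a winner determination problem (WDP), solved once per time slot. Its objective is the \emph{surplus}, the value of the served jobs minus the cost of the VMs they occupy. Their main result \cite[Theorem 6]{ZWL} states that a randomized double auction is truthful in expectation, individually rational, and $\frac1{1-\delta}$-approximate. Here $\delta$ is an additive rounding error divided by the optimum of the linear relaxation. It is at least the largest job size divided by the average spare capacity, so the result is informative only when jobs are small. Truthfulness is stated for one job's bid or one seller's ask at a time, although a cloud submits many bids and an ask.

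We remove these limitations. For public sizes and capacities and any fixed $\varepsilon\in(0,1)$, Theorem 4 gives a polynomial-time auction with ratio $\frac1{1-\varepsilon}$ on every instance. It is deterministic, and it is truthful for each cloud as a whole. When job sizes are polynomially bounded, it can meet the additive bound behind $\delta$ at the same time. Unless P${}={}$NP, the running time cannot be made polynomial in $1/\varepsilon$.

The auction optimizes exactly over a family of allocations that is fixed before bidding, and charges Vickrey--Clarke--Groves (VCG) payments. The difficulty is to show that the family contains a nearly optimal allocation. Surplus is a difference, and it may be tiny compared with both value and cost. Rounding a job's size by one percent, or moving the job to a slightly larger cloud, can therefore destroy all of it. Our algorithm always evaluates costs at the true sizes. In the analysis, we show that if one of our small rearrangements were expensive, some other feasible allocation would have surplus above the optimum.

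Sec.~\ref{sec:related} discusses earlier work, and Sec.~\ref{sec:model} defines the market. Sec.~\ref{sec:scheme} gives the approximation scheme, and Sec.~\ref{sec:auction} turns it into an auction. Sec.~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Related Work}\label{sec:related}
Kalagnanam \emph{et al.} \cite{KDL} formulate double auction clearing with indivisible demand as a generalized assignment problem (GAP), and our WDP is a special case of GAP. Feige and Vondr\'ak \cite{FV} obtain slightly more than a $1-1/e$ fraction of the optimum for GAP, without incentives. Chekuri and Khanna \cite{CK} give a polynomial-time approximation scheme (PTAS) for multiple knapsack, which is the WDP with zero VM costs. They also show that arbitrary bin-dependent profits make the problem APX-hard. We know of no published PTAS for the WDP with unequal costs and arbitrarily many clouds, even without incentives.

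Among truthful mechanisms, the framework of Lavi and Swamy \cite{LS}, on which \cite{ZWL} builds, obtains half of the optimum for GAP and is truthful in expectation. Fadaei and Bichler \cite{FB} reach $1-1/e-\varepsilon$ with approximate truthfulness in expectation. For deterministic one-sided mechanisms, Briest \emph{et al.} \cite{BKV} give a PTAS for a constant number of knapsacks. Chekuri and Gamzu \cite{CG} give ratio $2+\varepsilon$ for any number, allowing private sizes. The present work reaches $1-\varepsilon$ with arbitrarily many strategic sellers. Work on budget-balanced double auctions, such as McAfee's \cite{McAfee}, pursues a different goal and must give up some trades \cite{MS}.

We use several known ideas. Exact optimization over a fixed range with VCG payments is studied by Nisan and Ronen \cite{NR}. Our treatment of a single cloud, with a few exact jobs and equal bundles for the rest, is that of Dobzinski and Nisan \cite{DN}. Dynamic programming over all subproblems of bounded description is in the spirit of Adamaszek and Wiese \cite{AW}. The analysis uses shifting \cite{HM}, linear grouping \cite{FL}, geometrically growing groups of bins \cite{FKNRS}, and the rounding theorem of Shmoys and Tardos \cite{ST}. The new parts are the range itself and the arguments that control the sellers' costs under these operations.

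\section{Model and Notation}\label{sec:model}
\subsection{The Double Auction Model}
There are $J$ clouds and $n$ explicitly listed jobs, each owned by one cloud. Job $l$ needs $g_l\ge1$ VMs in a single cloud and is worth $b_l\ge0$ to its owner. Cloud $i$ has $c_i$ spare VMs and pays $s_i\ge0$ for each one it runs. The integers $g_l,c_i$ and the owners are public. The rationals $b_l,s_i$ are private. All numbers are written in binary.

An \emph{allocation} $x$ assigns some of the jobs to one cloud each. The \emph{volume} of a set of jobs is the sum of their sizes, and the \emph{load} $L_i(x)$ is the volume assigned to $i$. The allocation is \emph{feasible} if $L_i(x)\le c_i$ for all $i$. Cloud $j$ values it at
\[
v_j(x)=\sum_{l\text{ served, owned by }j}b_l-s_jL_j(x),
\]
and its utility is $v_j(x)$ minus its net payment.

An auction is \emph{truthful} if, whatever the others report, each cloud maximizes its utility by reporting its cost and all its job values correctly. It is \emph{individually rational} if doing so always gives nonnegative utility.

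\subsection{Winner Determination Problem Formulation}
The WDP of \cite{ZWL} is
\begin{align*}
\max\quad & W(x)=\textstyle\sum_{i,l}(b_l-s_ig_l)x_{il}\\
\text{s.t.}\quad & \textstyle\sum_i x_{il}\le1,\quad \sum_l g_lx_{il}\le c_i,\quad x_{il}\in\{0,1\}.
\end{align*}
Note that $W=\sum_jv_j$, and that $W$ depends only on the served jobs and the loads. We write $\OPT$ for the optimum and $\LPR$ for the optimum of the linear relaxation.

Jobs are indexed by nondecreasing size and clouds by nondecreasing capacity, with ties broken in advance. Clouds of capacity zero only buy, and are left out of the list of hosts. The table collects the remaining notation. Its first five entries depend only on $\varepsilon\in(0,1)$.

\begin{center}\small
\begin{tabular}{|c|l|l|}\hline
$K$ & $\lceil 80/\varepsilon\rceil$ & accuracy\\\hline
$\Lambda$ & $K^{3K}$ & ratio between size scales\\\hline
$k$ & $K^2\Lambda$ & exact jobs per cloud\\\hline
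$B$ & $16K\Lambda^6$ & growth parameter\\\hline
$w$ & $B^{K+1}$ & intervals per set\\\hline
$g_{\max}$ & $\max_l g_l$ & largest job size\\\hline
$\Delta$ & $\max_{i,l}(b_l/g_l-s_i)^+$ & largest margin per VM\\\hline
\end{tabular}
\end{center}

\section{An Approximation Scheme for Winner Determination}\label{sec:scheme}
We define a range $\mathcal R$ of allocations from public data alone. We then show that it can be searched exactly and that it loses little surplus.

\subsection{Stack Schedules}
A set of jobs, or of clouds, is \emph{narrow} if it is a union of at most $w$ intervals of consecutive indices. A \emph{state} $\sigma=(D,E)$ consists of a narrow set $D$ of closed jobs and a narrow set $E$ of opened clouds. A \emph{record} $(i,R,u)$ says that $R$ VMs of cloud $i$ were divided into $Kn$ equal, possibly fractional, units, of which $u$ remain.

A \emph{schedule} starts in state $(\emptyset,\emptyset)$ with an empty stack of records. It makes moves of three kinds, and ends with an empty stack.

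\head{Open.} Choose a cloud $i\notin E$ with $E\cup\{i\}$ narrow, and a set $H$ of at most $k$ jobs outside $D$ with volume $g(H)\le c_i$. Assign $H$ to $i$, add $i$ to $E$, and push $(i,c_i-g(H),Kn)$. Replace $D$ by any narrow superset of $D\cup H$.

\head{Serve.} Let the top record be $(i,R,u)$ with $R>0$. Choose a job $l\notin D$ with $\lceil Kng_l/R\rceil\le u$. Assign $l$ to $i$ and decrease $u$ by $\lceil Kng_l/R\rceil$. Replace $D$ by any narrow superset of $D\cup\{l\}$.

\head{Pop.} Remove the top record.

\smallskip
Let $\mathcal R$ be the set of allocations produced by schedules. All of them are feasible: no job is assigned twice, no cloud is opened twice, and the jobs served from a record have volume at most $R$.

\subsection{Optimizing over the Range}
Consider the move sequences that start in state $\sigma$ with record $\rho$ on top, and end by popping that record in state $\sigma'$. Let $F(\sigma,\sigma',\rho)$ be their largest surplus, or $-\infty$ if there is none. The \emph{gain} of a move is the exact surplus of the jobs it assigns.

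\begin{algorithm}[htb]\small
\caption{Surplus Maximization over $\mathcal R$}\label{alg:dp}
\begin{algorithmic}[1]
\FOR{all $(\sigma,\sigma',\rho)$, in decreasing order of $|D|+|E|$, where $\sigma=(D,E)$}
\STATE Set $F(\sigma,\sigma',\rho)$ to the largest of the following:
\STATE \quad $0$, if $\sigma=\sigma'$;
\STATE \quad $\text{gain}+F(\sigma_1,\sigma',\rho_1)$, for each Serve move from $(\sigma,\rho)$ to $(\sigma_1,\rho_1)$;
\STATE \quad $\text{gain}+F(\sigma_1,\sigma_2,\rho_1)+F(\sigma_2,\sigma',\rho)$, for each Open move from $\sigma$ to $\sigma_1$ that pushes $\rho_1$, and each state $\sigma_2\supseteq\sigma_1$.
\ENDFOR
\STATE Return an allocation attaining $\max_{\sigma'}F((\emptyset,\emptyset),\sigma',\bot)$, where $\bot$ is a dummy record with $R=0$.
\end{algorithmic}
\end{algorithm}

\head{Theorem 1. [Exact Optimization]} \emph{Algorithm \ref{alg:dp} maximizes $W$ over $\mathcal R$, in time $(n+J)^{O(w)}$ times a polynomial in the input length. The same holds if specified job--cloud pairs are forbidden.}

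\pf The three cases list the possible first moves. After an Open move, the new record must be popped in some state $\sigma_2$, and until then the old record is neither read nor changed. This proves the recurrence. The first argument grows strictly in every call, so the order of evaluation is valid. There are at most $((n+1)(J+1))^{2w}$ states and $J(n+1)^k(Kn+1)+1$ records, and $k\le w$. Forbidding pairs only deletes moves.\eop

\head{Theorem 2. [Approximation Ratio]} \emph{For all values and costs, $\max_{x\in\mathcal R}W(x)\ge(1-80/K)\OPT\ge(1-\varepsilon)\OPT$.}

\smallskip
The proof changes an optimal allocation in four steps. First, we divide the jobs of each cloud into a few heavy jobs and a remainder of light jobs. Second, we create room among the nearly full clouds, whose costs turn out to concentrate around one price for each small range of capacities. Third, we permute jobs of nearly equal size, so that heavy jobs can be handed out from a bounded number of intervals at any time. Finally, we route the light jobs through the stack. Appendix \ref{app:ratio} gives the full proof.

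\subsection{Keeping the Additive Guarantee}
Let $\mathcal R'$ consist of the feasible allocations in which the index of the host is nondecreasing along the served jobs.

\head{Claim 3.} \emph{We have $\max_{x\in\mathcal R'}W(x)\ge\LPR-Jg_{\max}\Delta$. A maximizer can be found in time polynomial in $g_{\max}$ and the input length, also with forbidden pairs.}

\smallskip
The proof is in Appendix \ref{app:additive}. In \cite{ZWL}, $\delta=C/(V\cdot\LPR)$. Under the no-job-drop condition used there, $C/V$ is $Jg_{\max}$ times an upper bound on $\Delta$. The bound of Claim 3 is then at least $(1-\delta)\LPR$. Since $\LPR\le\Delta\sum_ic_i$, this also gives the inequality $\delta\ge Jg_{\max}/\sum_ic_i$ mentioned in Sec.~\ref{sec:intro}.

\section{A Deterministic Double Auction Mechanism}\label{sec:auction}
\subsection{Mechanism Design}
The auctioneer fixes $\mathcal A=\mathcal R$ or $\mathcal A=\mathcal R\cup\mathcal R'$ before bidding, and runs Algorithm \ref{alg:auction} on the reported prices. A negative charge is a payment to the cloud.

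\begin{algorithm}[htb]\small
\caption{A Deterministic Double Auction}\label{alg:auction}
\begin{algorithmic}[1]
\STATE Compute and implement $x^*\in\arg\max_{x\in\mathcal A}W(x)$.
\FOR{each cloud $j$}
\STATE Compute the largest surplus $W_{-j}$ of an allocation in $\mathcal A$ that serves no job of $j$ and assigns no job to $j$.
\STATE Charge $j$ the amount $W_{-j}-\sum_{i\ne j}v_i(x^*)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Properties of the Mechanism}
\head{Theorem 4.} \emph{Fix $\varepsilon\in(0,1)$, and let job sizes, owners and capacities be public. Algorithm \ref{alg:auction} is deterministic, truthful and individually rational.}
\begin{enumerate}
\item[(a)] \emph{With $\mathcal A=\mathcal R$, it runs in polynomial time and $W(x^*)\ge(1-\varepsilon)\OPT$.}
\item[(b)] \emph{With $\mathcal A=\mathcal R\cup\mathcal R'$, it runs in time polynomial in $g_{\max}$ and the input length, and}
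\[
W(x^*)\ge\max\{(1-\varepsilon)\OPT,\ \LPR-Jg_{\max}\Delta\}.
\]
\end{enumerate}

\pf Let $\tilde v_j$ be the true valuation of cloud $j$. Its utility is
\[
\tilde v_j(x^*)+\textstyle\sum_{i\ne j}v_i(x^*)-W_{-j}.
\]
Neither $W_{-j}$ nor $\mathcal A$ depends on any price reported by $j$. A truthful report makes $x^*$ maximize the remaining terms over $\mathcal A$, so no other report does better. The resulting utility is $\max_{x\in\mathcal A}W(x)-W_{-j}\ge0$. The running times and surplus bounds follow from Theorems 1 and 2 and Claim 3.\eop

\head{Running Time.} The exponent $w=2^{O(\varepsilon^{-2}\log(2/\varepsilon))}$ makes the result a theoretical one. Some superpolynomial dependence on $1/\varepsilon$ is needed unless P${}={}$NP, by an observation in \cite{CK}. With unit values and two zero-cost clouds, each with room for half the total volume, any $\varepsilon<1/n$ decides \textsc{Partition}.

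\head{Budget Balance.} The auctioneer may run a deficit. A standard argument (compare \cite{MS}) shows that this cannot be avoided. Take one buyer with a unit job of value $b$, and one seller with cost $s$. A deterministic auction with a finite ratio must trade whenever $b>s$. Truthfulness makes the buyer's payment the same for all $b>s$, so individual rationality bounds it by $s$. In the same way, the seller receives at least $b$.

\section{Conclusions}\label{sec:conclusion}
When sizes and capacities are public, the surplus of inter-cloud VM trading can be approximated to any fixed accuracy by a deterministic truthful auction in polynomial time. Jobs need not be small, and a cloud may both buy and sell. We leave open whether the degree of the polynomial can be made independent of $\varepsilon$.

\appendices

\section{Proof of Theorem 2}\label{app:ratio}
Only the existence of a good allocation in $\mathcal R$ is claimed, so every choice below may depend on the bids. The surplus of a cloud means the total surplus of the jobs it hosts. To \emph{empty} a cloud is to drop all those jobs.

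\subsection{Heavy and Light Jobs}
For an offset $\theta\in\{0,\dots,K-1\}$, define the \emph{boundaries} $T_a=K^{3\theta}\Lambda^{a-1}$ for $a\ge0$. Note that $T_0<1$. The intervals $(T,\Lambda T]$ between consecutive boundaries are \emph{zones}. A job belongs to the zone of its size, and a cloud to the zone of its capacity. Let $T(i)$ be the lower boundary of the zone of cloud $i$. Fewer than $\Lambda$ jobs larger than $T(i)$ fit in $i$.

Each cloud will receive a \emph{threshold} $\tau_i\le T(i)$, which is a boundary. A job hosted by $i$ is \emph{heavy} if its size exceeds $\tau_i$, and \emph{light} otherwise. Let $R_i$ be $c_i$ minus the heavy volume in $i$. Cloud $i$ \emph{touches} the zone $(T,\Lambda T]$ if $\tau_i\le T\le T(i)$.

\head{Lemma 5.} \emph{There are an offset, thresholds, and a feasible allocation $x^1$ with $W(x^1)\ge(1-5/K)\OPT$, in which every cloud has at most $k$ heavy jobs and is given one of three labels.}
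\begin{itemize}
\item Roomy: \emph{$\tau_i=T(i)$, and $i$ is empty or $R_i\ge K\tau_i$.}
\item Packed: \emph{$\tau_i=T(i)$, $c_i>K^3T(i)$, and the load exceeds $c_i-KT(i)$. All its jobs are heavy and have nonnegative surplus.}
\item Exceptional: \emph{$i$ has no light job, or $R_i\ge K\tau_i$.}
\end{itemize}
\emph{Each zone is touched by at most $4K$ exceptional clouds.}

\pf Start from an optimal allocation. Every served job in it has nonnegative surplus. Each cloud satisfies $c_i\le K^3T(i)$ for exactly one offset. Choose $\theta$ so that these clouds have total surplus at most $\OPT/K$. Empty them and label them roomy.

Call any other cloud \emph{cramped} if its jobs larger than $T(i)$ have volume above $c_i-KT(i)$. The load of a cramped cloud is at least $c_i/2$. Clouds that are not cramped are roomy with $\tau_i=T(i)$.

Cut the cramped clouds, in index order, into blocks $G_1,G_2,\dots$ of $K$ clouds, the last possibly shorter. For $i\in G_1$ put $f_i=T_0$. For $i\in G_{a+1}$ put $f_i=T(i')$, where $i'$ is the first cloud of $G_a$. In each block $G_a$ except the last, empty a cloud $d_a$ of least surplus. This loses at most $\OPT/K$. Treat every other cramped cloud $i$ as follows.

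(1) Suppose $i$ has more than $k$ jobs larger than $f_i$. Among its $k$ largest jobs, drop the $k/K=K\Lambda$ of least surplus. Over all clouds this loses at most $\OPT/K$. Let the smallest of the $k$ jobs lie in the zone $(T',\Lambda T']$, and put $\tau_i=\Lambda T'$. That job has size at most $c_i/k\le T(i)$, so $f_i<\tau_i\le T(i)$. At most $k$ jobs are heavy. The dropped volume gives $R_i\ge K\Lambda T'=K\tau_i$.

(2) Otherwise put $\tau_i=f_i$. If the light volume is at least $Kf_i$, then $R_i\ge K\tau_i$. If it is smaller and $i\in G_{a+1}$, move all light jobs of $i$ to $d_a$. Clouds of $G_1$ have no light jobs in this case.

Cloud $d_a$ receives jobs of size at most $T(d_a)$, with total volume at most $K^2T(d_a)\le c_{d_a}/K$. It is therefore roomy with threshold $T(d_a)$. To bound the cost of the moves, let $e_a$ be the cheapest cloud of $G_{a+1}$, and let $L_{d_a}$ be the original load of $d_a$. The moves raise the cost by at most
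\[
\sum_a\frac{c_{d_a}}K(s_{d_a}-s_{e_a})^+\le\frac2K\sum_aL_{d_a}(s_{d_a}-s_{e_a})^+ .
\]
Consider the allocation that puts the original jobs of $d_a$ in $e_a$ whenever $s_{d_a}>s_{e_a}$, and serves nothing else. It is feasible, and its surplus is at least $\sum_aL_{d_a}(s_{d_a}-s_{e_a})^+$. So the moves cost at most $2\OPT/K$, and the total loss is at most $5\OPT/K$.

A treated cloud with $f_i=T(i)$ falls under (2). Its light volume is below $Kf_i$ because it is cramped, so it ends up packed. Label the treated clouds with $f_i<T(i)$ exceptional. If such a cloud touches $(T,\Lambda T]$, then $[f_i,T(i))$ contains $T$ or $T/\Lambda$. If $i\in G_a$ and $i'\in G_{a'}$ with $a'\ge a+2$, then $T(i)\le f_{i'}$. Hence any number lies in at most $2K$ of these intervals, which proves the last assertion.\eop

From now on the labels and the numbers $R_i$ refer to $x^1$.

\subsection{Making Room in Packed Clouds}
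Cut each zone $(T,\Lambda T]$ into fewer than $\Lambda^2$ \emph{cells} $Q=(\alpha_Q,\alpha_Q+h_Q]$ of length $h_Q=T/\Lambda$. Thus $h_Q\le\alpha_Q/\Lambda$.

A packed cloud with capacity in $Q$ is \emph{snug} if it hosts a job with size in $Q$. It then hosts no other job, since less than $h_Q<T$ of its capacity remains. Let $N_Q$ count the packed clouds of $Q$ that are not snug. We divide the packed clouds of $Q$ as follows.
\begin{itemize}
\item The first $\lfloor N_Q/2\rfloor$ in index order are \emph{low}.
\item The remaining snug clouds are \emph{solo}.
\item The others form the set $U_Q$.
\end{itemize}
Let $O_Q$ consist of $U_Q$ and the low clouds. Since $N_Q/2\le|U_Q|\le N_Q$, we have
\begin{equation}\label{eq:count}
|O_Q|\le2|U_Q|,\qquad |O_Q|\le 3N_Q/2 .
\end{equation}

Let $z_Q$ be the largest capacity of a low cloud of $Q$, or $\alpha_Q$ if there is none. Split the cell into the two \emph{classes} $(\alpha_Q,z_Q]$ and $(z_Q,\alpha_Q+h_Q]$. Jobs hosted in $O_Q$ have size at most $z_Q$, and clouds of $U_Q$ have capacity at least $z_Q$. As $z_Q$ is an endpoint of a class, we obtain the following fact.

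\smallskip
\noindent(F) \emph{Any job in the same class as a job hosted in $O_Q$ fits alone in any cloud of $U_Q$.}

\head{Lemma 6.} \emph{There are prices $p_Q$ with}
\[
\sum_Q\sum_{i\in O_Q}c_i|s_i-p_Q|\le16\,\OPT .
\]

\pf Consider distinct clouds $i\in O_Q$ and $j\in U_Q$. Every job of $i$ fits alone in $j$ by (F). Every job of $j$ has size at most $\alpha_Q$, so it fits alone in $i$. Both loads are at least $\alpha_Q/2$.

From the more expensive of the two clouds we can select jobs of volume at least $\alpha_Q/2$ that fit together in the cheaper one. Take a single job of at least that size if there is one, and otherwise add jobs until that volume is first reached. In the cheaper cloud these jobs have surplus at least $\alpha_Q|s_i-s_j|/2$.

Give the pair $\{i,j\}$ weight $|s_i-s_j|$, and let $\mu_Q$ be the largest weight of a matching of such pairs. Applying the construction to a best matching in every cell gives one feasible allocation. Hence $\sum_Q\alpha_Q\mu_Q\le2\OPT$.

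The edges of the complete graph on $O_Q$ split into at most $|O_Q|$ matchings, so
\[
\sum_{j\in U_Q}\sum_{i\in O_Q}|s_i-s_j|\le2|O_Q|\mu_Q\le4|U_Q|\mu_Q .
\]
If $O_Q\ne\emptyset$, some $j\in U_Q$ has inner sum at most $4\mu_Q$. Put $p_Q=s_j$ and use $c_i\le2\alpha_Q$.\eop

Define the \emph{importance} of $i\in O_Q$ as its surplus in $x^1$ plus $c_i|s_i-p_Q|$. The total importance $\Omega$ is at most $17\OPT$.

\head{Reserves and Phases.} In each cell, the $\lfloor|U_Q|/K\rfloor$ least important clouds of $U_Q$ are \emph{reserves}. Their total importance is at most $\Omega/K$. The other clouds of $O_Q$ are \emph{ranked} $1,\dots,M_Q$ in index order. The low clouds have the first $\lfloor N_Q/2\rfloor$ ranks.

For an offset $\theta'\in\{0,\dots,K-1\}$, put $m_0=0$ and $m_t=B^{\theta'+K(t-1)}$ for $t\ge1$. A cloud with rank in $(m_{t-1},m_t]$ has \emph{phase} $t$. An integer is \emph{unlucky} if it lies in $(m_t,Bm_t]$ for some $t\ge1$. Each integer is unlucky for at most one offset. A ranked cloud of $Q$ is \emph{exposed} if its rank or $M_Q$ is unlucky. Fix $\theta'$ so that the exposed clouds have total importance at most $2\Omega/K$.

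\head{Constructing $x^2$.} Empty all reserves, and empty all of $O_Q$ whenever $M_Q$ is unlucky. Call the jobs still hosted by ranked clouds \emph{ranked jobs}. For $t\ge2$, a zone has at most
\[
q_t=\Lambda^3m_{t-1}
\]
ranked jobs in phases before $t$. Indeed, it has at most $\Lambda^2$ cells, each has at most $m_{t-1}$ such clouds, and each of these has at most $\Lambda$ jobs.

For every class and every $t\ge2$, \emph{mark} the $2q_t$ ranked jobs of smallest index that lie in this class and are hosted in phase $t$. If there are fewer, mark them all. A cloud that hosts a marked job is \emph{broken}. A zone has at most $2\Lambda^2\cdot2q_t=4\Lambda^5m_{t-1}$ broken clouds of phase $t$.

Move every job of every broken cloud of $Q$ to a separate reserve of $Q$. The jobs fit by (F). To see that there are enough reserves, suppose $Q$ has a broken cloud. Then $M_Q>m_1$ and $M_Q$ is not unlucky. If $m^*$ is the largest $m_t$ below $M_Q$, it follows that $M_Q>Bm^*$. Summing over phases, at most $\Lambda\cdot4\Lambda^5\cdot2m^*=8\Lambda^6m^*$ jobs are moved. By (\ref{eq:count}), the number of reserves is at least $\lfloor M_Q/(2K)\rfloor\ge8\Lambda^6m^*$.

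Finally, within each cell and phase, slide the contents of the unbroken clouds to the highest-ranked clouds of that phase, preserving their order. No content moves to a smaller capacity. The clouds of phase $t\ge2$ left empty by the slide have ranks in $(m_{t-1},(1+4\Lambda^5)m_{t-1}]$, so they are exposed. Call the resulting feasible allocation $x^2$.

\head{The Loss.} Emptying loses at most the surplus of the reserves and exposed clouds. The later moves preserve the total volume in each $O_Q$. If they change the loads by $\eta_i$, they therefore raise the cost by
\[
\sum_Q\sum_{i\in O_Q}(s_i-p_Q)\eta_i .
\]
For a reserve or exposed cloud we use $|\eta_i|\le c_i$. For any other cloud of $O_Q$, the old and new loads both lie in $(\alpha_Q-KT(i),\alpha_Q+h_Q]$. Hence $|\eta_i|\le(K+1)T(i)\le c_i/K$. The whole loss is at most $3\Omega/K+\Omega/K\le68\OPT/K$, and so
\begin{equation}\label{eq:x2}
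W(x^2)\ge(1-73/K)\OPT\ge0 .
\end{equation}

\subsection{Putting the Jobs in Order}
View each served job as occupying a \emph{slot} in its cloud.

\head{Lemma 7.} \emph{Let $x$ be feasible with $W(x)\ge0$. Let $x'$, feasible or not, arise by permuting the served jobs of each cell among their slots. Then $W(x')\ge W(x)-2\OPT/\Lambda$.}

\pf For a slot $a$, let $s_a$ be the cost of its cloud, and let $g_a,g'_a$ be the sizes of its old and new jobs. Fix $\xi\in(0,1)$. In a cell $Q$ put $z=\alpha_Q+\xi h_Q$. There are as many slots with $g_a\le z<g'_a$ as slots with $g'_{a'}\le z<g_{a'}$. Pair them arbitrarily, and let $S_Q(\xi)$ be the sum of $(s_a-s_{a'})^+$ over the pairs $(a,a')$. Writing $g'_a-g_a$ as an integral of indicators gives
\[
W(x)-W(x')\le\int_0^1\sum_Qh_QS_Q(\xi)\,d\xi .
\]

For fixed $\xi$, put the old job of $a$ in slot $a'$ for every pair with $s_a>s_{a'}$, in all cells, and serve nothing else. This is feasible, because $g_a<g_{a'}$ and $x$ is feasible. Its surplus is at least $\sum_Q\alpha_QS_Q(\xi)$ plus the surplus that these jobs had in $x$.

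The positive job surpluses in $x$ sum to at most $\OPT$, and $W(x)\ge0$. So the negative ones sum to at least $-\OPT$. Therefore $\sum_Q\alpha_QS_Q(\xi)\le2\OPT$, and $h_Q\le\alpha_Q/\Lambda$ finishes the proof.\eop

The slots of $x^2$ are of five kinds. \emph{Ranked} and \emph{solo} slots lie in ranked and solo clouds, and a ranked slot has the phase of its cloud. \emph{Loose} slots lie in reserves or hold heavy jobs of roomy clouds. \emph{Light} slots hold light jobs. \emph{Frozen} slots hold heavy jobs of exceptional clouds, and these jobs are never moved. Perform steps (i)--(iii) in each class, ignoring frozen and unserved jobs.

(i) Let $l_1<l_2<\cdots$ be the ranked jobs of the class. They occupy its ranked slots and its slots in reserves. Order the ranked slots by phase, and within a phase by the index of the current job. Give $l_r$ to the $r$-th ranked slot, and give the remaining ranked jobs to the slots in reserves.

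Make each slot of phase 1 a \emph{batch} by itself. Cut the slots of phase $t\ge2$ into batches of $q_t$ consecutive slots, the last possibly shorter. Phase $t$ has at most $\Lambda^3m_t$ slots, and hence at most $B^K$ batches. We claim:

\smallskip
\noindent(D) \emph{The last job of a batch has index at most that of the job held in $x^2$ by any slot of the batch.}
\smallskip

In phase 1, the $r$-th slot held some $l_{r'}$ with $r'\ge r$. Now consider the $j$-th slot of phase $t\ge2$. Its old job was unmarked, so it followed $2q_t$ marked jobs and the jobs of $j-1$ earlier slots of the phase. Its position in $l_1,l_2,\dots$ was thus at least $2q_t+j$. At most $q_t$ slots belong to earlier phases, so the last job of its batch has position less than $q_t+j+q_t$. This proves (D).

(ii) Give the first jobs of the class to the ranked and solo slots, preserving the order of these slots by current job. Give the next jobs to the loose slots, and the last jobs to the light slots. The job index in a ranked or solo slot does not increase.

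(iii) Cut the sequence of ranked and solo slots after the last slot of each batch. Within each piece, give the first jobs to the solo slots, in their current order, and the rest to the batch. The job index in a solo slot does not increase, and the last job of each batch is unchanged. Thus (D) still holds.

The jobs of the class now form consecutive \emph{groups}, some possibly empty, in the order
\[
\text{solo, batch, \dots, solo, batch, solo, loose, light.}
\]
The phases of the batches are nondecreasing. Give each solo group the phase of the next batch, and give the last solo group phase $\infty$.

(iv) In each cell, rematch the jobs in solo slots to the solo clouds in increasing order of index. Each of these clouds hosts one job and a feasible matching exists, so the sorted matching is feasible.

\head{Rounds.} The \emph{round} of a low cloud is its phase. The round of a solo cloud is the phase of the group containing its job. Every other cloud takes the round of the nearest earlier low or solo cloud of its cell, or round 1 if there is none.

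In a cell, the low clouds precede the solo clouds. By (iv), solo clouds with jobs in the lower class precede those with jobs in the upper class. So the clouds of a cell split into at most three consecutive \emph{stretches}, on each of which the round is nondecreasing. The \emph{opening order} of the non-exceptional clouds of a zone is by round, and then by index.

(v) Within each batch and each loose group, permute the jobs so that their indices increase along the opening order of their hosts.

Call the result $x^3$. Its ranked clouds respect their capacities by (D), its solo clouds by (iv), and its reserves by (F). Thresholds are zone boundaries, so heavy slots still hold heavy jobs and light slots still hold light jobs. The heavy volume of an exceptional cloud is unchanged. That of a roomy cloud grows by at most $\Lambda\cdot T(i)/\Lambda=\tau_i$. Hence the heavy jobs of every cloud fit. The light volume $\lambda_i$ of cloud $i$ in $x^3$ is at most $(1+1/\Lambda)R_i$. By (\ref{eq:x2}) and Lemma 7,
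\[
W(x^3)\ge(1-74/K)\OPT .
\]

\subsection{Routing the Light Jobs}
Process the zones from the highest to the lowest. In the zone $(T,\Lambda T]$:
\begin{enumerate}
\item scan its light jobs in decreasing order of index;
\item open its non-exceptional clouds in the opening order;
\item open all exceptional clouds with $\tau_i=T$.
\end{enumerate}
The light jobs scanned after $i$ is opened are exactly those of size at most $\tau_i$.

We first route the light jobs fractionally. When $i$ is opened, push it on a stack with demand $\lambda_i$. When a job is scanned, pour its volume into the top cloud, popping a cloud whenever its demand is met. Every light job is scanned after its host in $x^3$ is opened, so the stack never runs out of demand. Total demand equals total light volume, so all demands are met exactly. The loads, and hence the surplus, are those of $x^3$. Cloud $i$ receives parts only of jobs of size at most $\tau_i$.

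We now apply the rounding of Shmoys and Tardos \cite[Theorem 2.1 and its proof]{ST}: \emph{given sizes $g_l$, assignment costs, and a fractional assignment $y\ge0$ with $\sum_iy_{il}=1$ for every job, there is an integral assignment of all jobs that uses only pairs with $y_{il}>0$, costs no more than $y$, and gives each machine $i$ a load of at most $\sum_lg_ly_{il}+\max\{g_l:y_{il}>0\}$.}

With costs $s_ig_l$, this assigns each light job to a cloud that was on top while the job was poured, and it loses no surplus. A cloud with $\lambda_i=0$ receives no light job. A cloud with $\lambda_i>0$ has $\tau_i\le R_i/K$, so it receives light volume at most $(1+2/K)R_i$.

Let $Y_i$ be the surplus of these light jobs in $i$. If $Y_i\le0$, drop them all, which loses nothing. Otherwise drop them in increasing order of $b_l/g_l$ until their volume is at most $(1-2/K)R_i$. If any is dropped, the remaining volume exceeds $(1-3/K)R_i$. The retained surplus $Y'_i$ is therefore at least $\frac{K-3}{K+2}Y_i$, which gives $Y_i-Y'_i\le6Y'_i/K$.

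The retained light jobs form a feasible allocation by themselves, so $\sum_iY'_i\le\OPT$. Together with the heavy jobs of $x^3$, they give an allocation $x^4$ with
\[
W(x^4)\ge(1-80/K)\OPT .
\]

\subsection{Membership in the Range}
We turn the process above into a schedule for $x^4$. Open each cloud with its heavy jobs, of which there are at most $k$. Serve each retained light job while its cloud is on top, and pop as in the fractional routing.

The units suffice. A cloud with light jobs is pushed with $R\ge R_i-\tau_i\ge(1-1/K)R_i$. Its retained light volume is at most $(1-2/K)R_i\le(1-1/K)R$. It therefore uses at most $(1-1/K)Kn+n=Kn$ units.

It remains to check narrowness. Fix a moment during the processing of a zone $(T,\Lambda T]$.

\head{Opened Clouds.} Set aside the at most $4K$ exceptional clouds that touch the zone. Among the rest, all clouds of higher zones are open and none of lower zones is. In the current zone, the open clouds form a prefix of each of at most $3\Lambda^2$ stretches. Putting back one cloud adds at most one interval. So the opened set has at most $3\Lambda^2+4K+1\le w$ intervals.

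\head{Closed Jobs.} Let $A$ be the sequence of jobs served in $x^3$, in index order. Let $A_0\subseteq A$ consist of the scanned light jobs and the heavy jobs of opened clouds. We count the intervals of $A_0$ within $A$.

Set aside the at most $4Kk$ frozen jobs of clouds that touch the zone. They include all frozen jobs of the current zone, and all jobs of $A\setminus A_0$ in higher zones. No job of a lower zone is in $A_0$. In the current zone, $A_0$ meets each light group in a suffix. It meets each solo group in a prefix by (iv), and each batch and loose group in a prefix by (v).

Call a phase \emph{late} if it contains a ranked cloud of this zone that is not low. In a cell $Q$ such clouds have ranks in $(N_Q/2,3N_Q/2]$, by (\ref{eq:count}). Since $m_{t+1}\ge3m_t$, they meet at most two phases. So at most $2\Lambda^2$ phases are late. If a finite phase $t$ is not late, then all hosts of its batches and solo groups have round $t$.

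Let $t$ be the current round, taking $t=0$ before the first opening in the zone and $t=\infty$ after the last non-exceptional one. In one class, set aside the groups of late phases, those of phase $t$, and the last three groups. These number at most
\[
(2\Lambda^2+1)\cdot2B^K+3\le5\Lambda^2B^K .
\]
Of the remaining groups, those of phase below $t$ lie in $A_0$, and those of phase above $t$ are disjoint from it. They contribute at most one interval. Putting back a group adds at most two intervals, so the class contributes at most $11\Lambda^2B^K$. The number of intervals of $A_0$ within $A$ is thus at most
\[
2\Lambda^2\cdot11\Lambda^2B^K+4Kk+1\le B^{K+1}=w .
\]

After each Open or Serve move, take $D$ to be the set of jobs $l$ for which the last job of $A$ with index at most $l$ exists and lies in $A_0$. This set grows with $A_0$, and it has as many intervals as $A_0$ has within $A$. Since $D\cap A=A_0$, no job is closed before it is needed. All moves are therefore legal, and $x^4\in\mathcal R$. This proves Theorem 2.\eop

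\section{Proof of Claim 3}\label{app:additive}
Take an optimal solution of the linear relaxation, with served fractions $y_l=\sum_ix_{il}$ and loads $L_i$. Its value is $\sum_lb_ly_l-\sum_is_iL_i$. Keeping the loads fixed, choose the served volume greedily by $b_l/g_l$. This does not lower the value, and leaves at most one fractional $y_l$.

Pour the volumes $g_ly_l$, in index order, into the clouds in index order, filling cloud $i$ to $L_i$. The value is still $\LPR$, and at most $J-1$ jobs are split between clouds. Drop these jobs and the fractional one. Each contributed at most $g_{\max}\Delta$, and the rest form an allocation in $\mathcal R'$.

To optimize over $\mathcal R'$, use a dynamic program whose state is the next job, the current cloud, and that cloud's load, which is an integer at most $ng_{\max}$. A transition skips the job, assigns it to the current cloud if it fits and the pair is allowed, or advances to the next cloud.\eop

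\end{document}
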